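# Iteration complexity of Conditional Gradient for discrete Gromov-Wasserstein losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gromov-Wasserstein (GW) distance compares point clouds that lie in different spaces, and serves to align word embeddings, shapes and single-cell data. It is commonly evaluated by Conditional Gradient, which solves one linear assignment problem per iteration. Existing guarantees concern approximate stationarity and do not say whether this algorithm stops after polynomially many iterations. In this paper we answer this question for uniform clouds of $n$ points in $\mathbb R^d$ and $\mathbb R^{d'}$ with squared Euclidean costs. After a Gaussian perturbation of size $\sigma$ of arbitrary clouds in the unit ball, the expected number of iterations from the worst initialisation is polynomial in $n,d,d'$ and $1/\sigma$, with a degree independent of the dimensions. The permutation at which the algorithm stops is almost surely a strict local minimum. Finally, we construct unperturbed clouds on which the algorithm takes $2^{\Omega(n)}$ iterations from its default initialisation. The same construction gives exponential lower bounds for Wasserstein Procrustes and free-support barycentre iterations.

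## 1. Introduction

Optimal Transport compares two probability measures through the cheapest way of moving one onto the other, which supposes that both live in the same space. The Gromov-Wasserstein (GW) distance [15] removes this requirement by comparing pairwise distances. For measures $\mu$ on $\mathbb R^d$ and $\nu$ on $\mathbb R^{d'}$ with finite fourth moments, its quadratic Euclidean version is

$$\mathrm{GW}^2(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\,\mathrm d\pi(x,y)\,\mathrm d\pi(x',y'),\tag{1.1}$$

where $\Pi(\mu,\nu)$ is the set of couplings. In Machine Learning, GW losses are used to average shapes [17], to translate words without supervision [1] and to integrate single-cell measurements [8]. Adding a linear term gives the Fused GW loss for structured data [27].

Unfortunately, (1.1) is not convex. The standard approach to the unregularised problem is Conditional Gradient (CG, or Frank-Wolfe), which repeatedly linearises the objective and solves the resulting transport problem [17, 27]. It is the basic GW solver of the POT library [9].

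The available theory bounds the time needed to become approximately stationary. Lacoste-Julien [13] showed that the smallest Frank-Wolfe gap among $t$ iterations is $O(t^{-1/2})$. This improves to $O(1/t)$ for concave objectives [28], a class which includes Euclidean matching energies [14]. Rioux et al. [19] obtained rates for the entropic problem, Beier and Eckstein [5] studied the cluster points of a related scheme for GW quantisation, and Ryner et al. [21] gave a cutting-plane method for global optimisation in low dimension. Between uniform clouds of $n$ points, CG moves from permutation to permutation and stops exactly. To our knowledge, the only general bound on its number of iterations in terms of $n$ is the trivial $n!$, and no super-polynomial example is known.

The same question has been answered for other alternating schemes by smoothed analysis [24]. Lloyd's algorithm, which is itself a CG method [18], can take exponentially many steps [26], but takes polynomially many on perturbed data [2]. Arthur and Vassilvitskii [3] proved similar results for Iterative Closest Point under translations. These upper bounds use the fact that each point chooses its partner separately: if a small step reassigns many points, then many unlikely near-ties have occurred. This argument is unavailable for optimal assignments, where a single tie can reassign all the points along one cycle. General results on low-rank concave minimisation [12] and multi-objective optimisation [20] allow such constraints, but they use other perturbation models, and their exponents grow with the rank.

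In this paper, we determine how the number of CG iterations behaves in both regimes. Section 2 reduces the dynamics to the motion of a cross-covariance matrix. Section 3 proves a smoothed polynomial bound whose degree is an absolute constant (Theorem 3.1), with or without a fused term. Its main tool is an isolation inequality based on Natarajan's lemma from multiclass learning. Section 4 constructs clouds that require $2^{\Omega(n)}$ iterations, and $n^{\Omega(d)}$ iterations in fixed dimension $d$ (Theorem 4.1). It then extends this lower bound to two related algorithms.

### Notations

- $n\ge2$ is the number of points, and $[n]:=\{1,\dots,n\}$.
- $d\ge d'\ge1$ are the two dimensions. Exchanging the clouds shows that this ordering is no restriction.
- $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times d'}$ have rows $x_i$ and $y_j$.
- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices.
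- $\mathbb B_n$ is the set of doubly stochastic matrices.
- $\mathfrak S_n$ is the set of permutations, identified with the vertices of $\mathbb B_n$.

## 2. The Discrete Gromov-Wasserstein Energy and its Conditional Gradient Scheme

### 2.1. The energy $\mathcal E$

Given $L\in\mathbb R^{n\times n}$, we minimise over $\pi\in\mathbb B_n$ the energy

$$\mathcal E(\pi):=\sum_{i,j,k,l}\big(\|x_i-x_k\|^2-\|y_j-y_l\|^2\big)^2\pi_{ij}\pi_{kl}+\langle L,\pi\rangle .$$

The case $L=0$ is (1.1) up to a factor $n^2$, and a general $L$ covers Fused GW.

> **Algorithm 1: Minimising $\mathcal E$ with Conditional Gradient**
>
> **Data:** $X,Y,L$, and $\pi_0\in\mathbb B_n$ (by default the uniform coupling $\frac1n\mathbf 1\mathbf 1^T$).
>
> For $t=0,1,\dots$:
> 1. Choose $S\in\mathfrak S_n$ minimising $\langle\nabla\mathcal E(\pi_t),\cdot\rangle$.
> 2. If $\langle\nabla\mathcal E(\pi_t),S-\pi_t\rangle=0$, return $\pi_t$.
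> 3. Otherwise, let $\pi_{t+1}$ minimise $\mathcal E$ on the segment $[\pi_t,S]$.

We count the updates made at line 3. Since $\mathcal E$ is invariant under translations of either cloud, we centre both clouds in all formulas below.

### 2.2. Structure of the iterations

For $\pi\in\mathbb B_n$ and $A\in\mathbb R^{d\times d'}$, define

$$M(\pi):=X^T\pi Y,\qquad c^A_{ij}:=L_{ij}-4n\|x_i\|^2\|y_j\|^2-16\,x_i^TAy_j,\qquad \ell_A(\pi):=\langle c^A,\pi\rangle .$$

Note that $\|M(\pi)\|\le\|X\|\,\|Y\|$. Expanding the square in $\mathcal E$, and using the marginal constraints and the centring, gives

$$\mathcal E(\pi)=\text{const}+\ell_0(\pi)-8\|M(\pi)\|^2=\text{const}+\min_A\big(8\|A\|^2+\ell_A(\pi)\big).\tag{2.1}$$

This is the variational formula of Zhang et al. [29]. In the variable $A$, we are minimising a minimum of quadratics, indexed by matchings and sharing one Hessian. Tanguy et al. [25] use such a structure for the sliced Wasserstein energy to describe alternating minimisation as a walk between cells, and to identify its local minima. The same description applies here.

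**Proposition 2.1.** *Let $\pi_0,\dots,\pi_T$ be a run of Algorithm 1, and let $M_t:=M(\pi_t)$. Then $\pi_1,\dots,\pi_T$ are distinct permutations, $\pi_{t+1}$ minimises $\ell_{M_t}$, and*

$$\sum_{t=1}^{T-1}\|M_{t+1}-M_t\|^2\le4\|X\|^2\|Y\|^2.\tag{2.2}$$

*Proof.* By (2.1), for all $\pi,\pi'\in\mathbb B_n$,

$$\mathcal E(\pi')-\mathcal E(\pi)=\ell_{M(\pi)}(\pi')-\ell_{M(\pi)}(\pi)-8\|M(\pi')-M(\pi)\|^2.\tag{2.3}$$

Thus line 1 minimises $\ell_{M_t}$. At line 3, the energy is concave on the segment and has negative initial slope, so $\pi_{t+1}=S$. The energy decreases strictly, and by at least $8\|M_{t+1}-M_t\|^2$.

If $T\ge1$, apply (2.3) to $(\pi_0,\pi_1)$ and to $(\pi_0,\pi_T)$. Since $\pi_1$ minimises $\ell_{M_0}$, subtracting gives $\mathcal E(\pi_1)-\mathcal E(\pi_T)\le8\|M_T-M_0\|^2$. This proves (2.2). ∎

It remains to understand how often $M_t$ can move very little. When $dd'$ is small compared with $n$, the pigeonhole principle forces some of the $n!$ matrices $M(\pi)$ to be exponentially close. We must therefore restrict attention to permutations that the algorithm can reach.

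## 3. Smoothed Complexity of Conditional Gradient on $\mathcal E$

The goal of this section is to bound the number of iterations on perturbed clouds. We split the noise into two independent parts, as in the sprinkling technique for random graphs. The larger part confines every run to a list of $\mathrm{poly}(nd/\sigma)^{dd'}$ permutations. The smaller part is independent of this list, and separates the matrices $M(\pi)$ of its members.

### 3.1. The perturbation model

**Assumption 1.** The clouds $X,Y$ are obtained by centring $X^0+\sigma G$ and $Y^0+\sigma G'$. The rows of $X^0,Y^0$ have norm at most $1$, we have $0<\sigma\le1$, and $G,G'$ are independent standard Gaussian matrices. The matrices $X^0,Y^0,L$ are deterministic.

Let $T^*$ be the largest number of updates over all initialisations and all choices at line 1. In particular, the initialisation may depend on the noise.

**Proposition 3.1.** *Under Assumption 1, almost surely, every permutation at which Algorithm 1 stops is a strict local minimum of $\mathcal E$ on $\mathbb B_n$.*

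*Proof.* For permutations $\pi\ne\pi'$, the quantity $\ell_{M(\pi)}(\pi')-\ell_{M(\pi)}(\pi)$ is a constant plus a homogeneous quartic polynomial in the uncentred clouds. Take distinct centred reals $t_i$, and set $x_i=t_ie_1$ and $y_{\pi(i)}=t_ie_1$. With $\omega:=\pi^{-1}\circ\pi'$, the quartic part equals

$$2n\sum_i(t_i^2-t_{\omega(i)}^2)^2+8\Big(\sum_it_i^2\Big)\sum_i(t_i-t_{\omega(i)})^2>0.$$

Hence, almost surely, none of these finitely many polynomials vanishes.

If the algorithm stops at $\pi$, they are therefore positive for all permutations $\pi'\ne\pi$. Taking convex combinations, the linear term in (2.3) is at least a positive multiple of $\|\pi'-\pi\|$ on $\mathbb B_n$. It dominates the quadratic term near $\pi$. ∎

### 3.2. Counting near-optimal assignments

For $\gamma>0$, let

$$\mathcal F_\gamma(A):=\Big\{\pi\in\mathfrak S_n:\ \ell_A(\pi)\le\min_{\mathfrak S_n}\ell_A+\gamma\Big\}.$$

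Beier and Vöcking [6] bound the probability of one near-tie by conditioning on the best completions of a partial solution. Röglin and Teng [20] extend this to a constant number of near-ties. We need an unbounded number of near-ties, at a polynomial cost for each, and we obtain this from shattering.

A family $\mathcal H$ of maps $[n]\to[n]$ *shatters* $I\subset[n]$ if there are $f,g:I\to[n]$, different at every point, with the following property: for each $J\subset I$, some member of $\mathcal H$ equals $g$ on $J$ and $f$ on $I\setminus J$.

**Lemma 3.1** (Natarajan [16]; see [22], Lemma 29.4). *If $\mathcal H$ shatters no set of size greater than $r$, then $|\mathcal H|\le n^{3r}$.*

We also need two elementary Gaussian estimates, proved in Section A.1.

**Lemma 3.2.** *Let $\xi_i\sim\mathcal N(m_i,\sigma^2I_d)$, $i\in[n]$, be independent, and let $\bar\xi,\bar m$ denote the averages.*

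*i) For $a\ne0$, $v\in\mathbb R^d$ and $c\in\mathbb R$,*

$$\mathbb P\Big(\big|a\|\xi_1\|^2+\langle v,\xi_1\rangle+c\big|\le\gamma\Big)\le\frac2\sigma\sqrt{\gamma/|a|}.$$

*ii) For any $i_0$, the density of $(\xi_i-\bar\xi)_{i\ne i_0}$ is at most $n^{d/2}$ times that of $\bigotimes_{i\ne i_0}\mathcal N(m_i-\bar m,\sigma^2I_d)$.*

**Proposition 3.2** (Isolation of optimal assignments). *Under Assumption 1, for every deterministic $A$, every $\gamma>0$ and every integer $r\ge1$,*

$$\mathbb P\big(|\mathcal F_\gamma(A)|>n^{3r}\big)\le n^{d+1}\big(4n^3\gamma^{1/4}/\sigma\big)^r.$$

*Proof.* — *Step 1: A short witness.*

Suppose that $|\mathcal F_\gamma(A)|>n^{3r}$. For some $j_0$, more than $n^{3(r-1)}$ members satisfy $\pi(n)=j_0$. By Lemma 3.1, these members shatter a set $I$ of size $r$, with maps $f,g$. Necessarily $n\notin I$. Since permutations are injective and every combination of labels occurs, the $2r+1$ labels $j_0,f(i),g(i)$, $i\in I$, are distinct. There are at most $n^{3r+1}$ such witnesses $(j_0,I,f,g)$. Fix one of them.

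— *Step 2: One constraint per shattered point.*

For an injection $h:I\to[n]\setminus\{j_0\}$, let $V(h)$ be the least $c^A$-cost of a matching between $[n]\setminus(I\cup\{n\})$ and $[n]\setminus(h(I)\cup\{j_0\})$. It is a function of $Y$ and of the $x_i$ with $i\notin I\cup\{n\}$. The best permutation that extends $h$ and sends $n$ to $j_0$ costs

$$c^A_{nj_0}+\sum_{i\in I}c^A_{ih(i)}+V(h).$$

Let $f^i$ be $f$ with its value at $i$ replaced by $g(i)$. By shattering, for $h=f$ and for each $h=f^i$, this cost lies in $[\min\ell_A,\min\ell_A+\gamma]$. Subtracting gives

$$\forall i\in I,\qquad\big|c^A_{ig(i)}-c^A_{if(i)}+V(f^i)-V(f)\big|\le\gamma.\tag{3.1}$$

— *Step 3: Probability of the constraints.*

Condition on $Y$. The event (3.1) is expressed in terms of $x_1,\dots,x_{n-1}$ only. By Lemma 3.2 ii), we may treat these points as independent Gaussians at the price of a factor $n^{d/2}$.

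Conditionally on the points outside $I$, the $r$ constraints are then independent. The $i$-th has the form of Lemma 3.2 i) in $x_i$, with

$$|a|=4na_i\ge a_i,\qquad a_i:=\big|\|y_{g(i)}\|^2-\|y_{f(i)}\|^2\big|.$$

Consequently,

$$\mathbb P\big((3.1)\mid Y\big)\le n^{d/2}\prod_{i\in I}\min\Big(1,\frac2\sigma\sqrt{\gamma/a_i}\Big).$$

The right side does not involve $y_{j_0}$. At the price of $n^{d'/2}$, we may treat the other $y_j$ as independent, and then the $a_i$ are independent too. Each factor has expectation at most

$$\mathbb P(a_i\le\sqrt\gamma)+2\gamma^{1/4}/\sigma\le4\gamma^{1/4}/\sigma,$$

by Lemma 3.2 i). Summing over the witnesses and using $d'\le d$ concludes the proof. ∎

### 3.3. Separating cross-covariance matrices

The next estimate provides an exponent of order $dd'$ for permutations that are far apart. This matches the exponent in the size of our list.

**Proposition 3.3.** *Suppose that, before centring, all the points are independent Gaussians with arbitrary means and covariance $\tau^2I$. Let $\pi,\pi'\in\mathfrak S_n$ differ at $s$ indices, and let $k$ be an integer with $1\le k\le\min(d,\lceil s/3\rceil)$. For $0<\delta\le1$,*

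$$\mathbb P\big(\|M(\pi)-M(\pi')\|\le\delta^2\tau^2\big)\le\big(3\delta^{1/4}\big)^{kd'}.$$

*Proof.* Write $Z:=M(\pi)-M(\pi')=\sum_ix_iv_i^T$, where $v_i:=y_{\pi(i)}-y_{\pi'(i)}$. This expression is invariant under translations of either cloud, so we use the uncentred points.

Each index at which $\pi$ and $\pi'$ differ shares a label $\pi(i)$ or $\pi'(i)$ with at most two other indices. We can thus select $k$ of them with $2k$ distinct labels, and number them $1,\dots,k$. The vectors $v_1,\dots,v_k$ are independent Gaussians of covariance $2\tau^2I_{d'}$.

Going through $[k]$ in order, call $i$ *good* if $v_i$ is at distance greater than $\delta\tau$ from the span of the earlier good vectors. Let $g$ be the number of good indices. We shall use that a real Gaussian of variance at least $\tau^2$ falls in a given interval of length $2\delta\tau$ with probability at most $\delta$.

— *Step 1: Few good indices.*

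Fix a possible set of good indices of size less than $\min(k,d')/2$. For each of the more than $k/2$ other indices, $v_i$ must be within $\delta\tau$ of a subspace determined by the earlier vectors. This subspace has codimension greater than $d'/2$, so the conditional probability is at most $\delta^{d'/2}$. Summing over the possible sets,

$$\mathbb P\big(g<\min(k,d')/2\big)\le2^k\delta^{kd'/4}.$$

— *Step 2: Many good indices.*

Condition on a value of $Y$ with $g\ge\min(k,d')/2$, and on all the $x_i$ except those with good indices. Let $(\omega_i)$ be the Gram-Schmidt orthonormalisation of the good vectors. For each good $i$,

$$Z\omega_i=\langle v_i,\omega_i\rangle x_i+\sum_{j>i,\ j\text{ good}}\langle v_j,\omega_i\rangle x_j+\text{const},\qquad\langle v_i,\omega_i\rangle>\delta\tau .$$

Reveal the good $x_i$ in decreasing order. If $\|Z\|\le\delta^2\tau^2$, each must fall in an already determined ball of radius $\delta\tau$. This has probability at most $\delta^{gd}$, and $gd\ge kd'/2$ because $k,d'\le d$.

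Adding the two bounds and using $2^k+1\le3^{kd'}$ gives the result. ∎

### 3.4. Bounding the number of iterations

We can now combine the two estimates. The numerical exponents are chosen to make the verification easy and have not been optimised.

**Theorem 3.1** (Smoothed polynomial complexity). *Under Assumption 1, for every integer $q\ge1$ and every $R\ge100ndq/\sigma$,*

$$\mathbb P\big(T^*>n^{150q}R^{3300}\big)\le7R^{-q}.\tag{3.2}$$

*Consequently, there is an absolute constant $C$ such that, for every integer $p\ge1$,*

$$\mathbb E\big[(T^*)^p\big]^{1/p}\le(nd/\sigma)^{Cp}.$$

*Proof.* Set $D:=dd'$, $r:=24D+q$, $N:=n^{75q}$, and

$$\gamma:=R^{-16},\quad\rho:=R^{-19},\quad\tau:=R^{-22},\quad\delta:=R^{-800},\quad\varepsilon:=\delta^2\tau^2=R^{-1644}.$$

— *Step 1: Splitting the noise.*

Let $\hat\sigma:=(\sigma^2-\tau^2)^{1/2}\ge\sigma/2$. Realise the perturbations as

$$\sigma G=\hat\sigma G_1+\tau G_2,\qquad\sigma G'=\hat\sigma G_1'+\tau G_2',$$

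with four independent standard Gaussian matrices. Let $\hat X,\hat Y$ be the centred versions of $X^0+\hat\sigma G_1$ and $Y^0+\hat\sigma G'_1$. Define $\hat\ell_A$ and $\hat{\mathcal F}_\gamma(A)$ from these clouds.

Let $\Omega_1$ be the event that all four matrices have norm at most $R/3$. Since $\sqrt{nd}\le R/100$, Gaussian concentration gives

$$\mathbb P(\Omega_1^c)\le4\exp(-R^2/32)\le4R^{-q}.$$

Centring does not increase norms. On $\Omega_1$, the clouds $X,Y,\hat X,\hat Y$ therefore have norm at most $R$, and $\|X-\hat X\|,\|Y-\hat Y\|\le R^{-21}$. For any permutation $\pi$, and whenever $\|B\|\le R^2$ and $\|A-B\|\le2\rho$, Cauchy-Schwarz yields

$$|\ell_B(\pi)-\hat\ell_A(\pi)|\le(16n+32)R^3R^{-21}+32R^2\rho\le33R^{-17}\le\gamma/2.\tag{3.3}$$

The first term accounts for the change of clouds and the second for the change of matrix.

— *Step 2: A list containing all iterates.*

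Let $\mathcal A$ be a deterministic $\rho$-net of the ball of radius $R^2$ in $\mathbb R^{d\times d'}$, with $|\mathcal A|\le(3R^2/\rho)^D\le R^{22D}$. Define

$$\mathcal S:=\bigcup_{A\in\mathcal A}\hat{\mathcal F}_\gamma(A),\qquad\Omega_2:=\big\{\forall A\in\mathcal A,\ |\hat{\mathcal F}_\gamma(A)|\le n^{3r}\big\}.$$

Both depend only on $(G_1,G_1')$. Since $4n^3\gamma^{1/4}/\hat\sigma\le R^{-1}$, Proposition 3.2 gives

$$\mathbb P(\Omega_2^c)\le R^{22D}n^{d+1}R^{-r}\le R^{-q}.$$

On $\Omega_1$, every run has $\|M_t\|\le R^2$. By (3.3), for $0\le t<T$,

$$A\in\mathcal A,\quad\|A-M_t\|\le2\rho\quad\Longrightarrow\quad\pi_{t+1}\in\hat{\mathcal F}_\gamma(A).\tag{3.4}$$

In particular, $\pi_1,\dots,\pi_T\in\mathcal S$.

— *Step 3: Separating the members of the list.*

If $D\le q$, let $\Omega_3$ be the whole probability space. If $D>q$, let $\Omega_3$ be the event that $\|M(\pi)-M(\pi')\|>\varepsilon$ for all $\pi,\pi'\in\mathcal S$ differing at $s\ge3q$ indices.

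Suppose that $D>q$, and condition on $(G_1,G'_1)$ in $\Omega_2$. The list $\mathcal S$ is then fixed, and has at most $R^{22D}n^{75D}\le R^{97D}$ members. Proposition 3.3 applies to the remaining noise, with $3\delta^{1/4}\le R^{-199}$.

For pairs with $s\ge3d$, take $k=d$. Their total probability of failure is at most

$$R^{194D}R^{-199D}\le R^{-q}.$$

For $3q\le s<3d$, take $k=\lceil s/3\rceil$. As in [3], we count changes rather than matchings. The difference $M(\pi)-M(\pi')$ depends on the permutations only through the $s$ triples $(i,\pi(i),\pi'(i))$ at which they differ. There are at most $n^{3s}\le R^{9k}$ choices of these triples, so the total probability of failure is at most

$$\sum_{k\ge q}3R^{9k-199k}\le R^{-q}.$$

In all cases, $\Omega:=\Omega_1\cap\Omega_2\cap\Omega_3$ has probability at least $1-7R^{-q}$.

— *Step 4: Every block of $N$ iterations makes progress.*

We claim that on $\Omega$, for every run and every $1\le t\le T-N-1$,

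$$\max_{0\le h\le N}\|M_{t+h}-M_t\|>\varepsilon.\tag{3.5}$$

First let $D\le q$, and choose $A\in\mathcal A$ within $\rho$ of $M_t$. If (3.5) failed, (3.4) would put the $N+1$ distinct permutations $\pi_{t+1},\dots,\pi_{t+N+1}$ in $\hat{\mathcal F}_\gamma(A)$. This set has at most $n^{3r}\le N$ elements, a contradiction.

Now let $D>q$. At most $\sum_{s<3q}n^{2s}\le N$ permutations differ from $\pi_t$ at fewer than $3q$ indices. One of $\pi_t,\dots,\pi_{t+N}$ therefore differs from $\pi_t$ at $3q$ indices or more, and $\Omega_3$ gives (3.5).

— *Step 5: Conclusion.*

By (3.5) and Cauchy-Schwarz, each such block contributes at least $\varepsilon^2/N$ to the sum in (2.2). If $T\ge2$, there are $\lfloor(T-2)/N\rfloor$ disjoint blocks. Hence, on $\Omega$,

$$T^*\le2+N+4R^4N^2\varepsilon^{-2}\le n^{150q}R^{3300},$$

which proves (3.2).

For the moments, take $q:=3300p+1$, $R_0:=100ndq/\sigma$ and $Z:=(T^*n^{-150q})^{1/3300}$. Integrating (3.2) gives

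$$\mathbb E[Z^{q-1}]\le R_0^{q-1}+7(q-1)\int_{R_0}^\infty R^{-2}\,\mathrm dR\le2R_0^{q-1}.$$

Thus $\mathbb E[(T^*)^p]^{1/p}\le2n^{150q}R_0^{3300}$. This has the announced form because $nd/\sigma\ge2$. ∎

Each iteration solves one assignment problem, so the expected number of arithmetic operations is also polynomial.

### 3.5. Discussion on other exponents

The difficulty above comes from the low rank of squared distance matrices. For smaller exponents, an eigenvalue estimate of the kind studied by Ball [4] suffices. The *spread* of a cloud of distinct points is its diameter divided by its smallest pairwise distance.

**Proposition 3.4.** *Let $L=0$, and replace the squared distances in $\mathcal E$ by distances to the power $\kappa\in(0,2)$. For clouds of spreads $S_X,S_Y$,*

$$T^*\le1+\Gamma(1-\kappa/2)^2\,n^2\big(S_XS_Y\log(2n)\big)^\kappa .$$

The proof is in Section A.2. Under Assumption 1, the spreads are polynomially bounded with high probability, and hence so is the number of iterations for each fixed $\kappa<2$. The constant diverges as $\kappa\to2$.

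## 4. Worst-Case Complexity of Conditional Gradient on $\mathcal E$

We now show that the perturbation cannot be removed. We build a counter with a positive definite interaction matrix, write it as an iteration on signs, and realise this iteration with two point clouds.

### 4.1. A positive definite counter

Our layout follows known counters for symmetric networks [10, 23]. At each level, one unit detects that the lower levels are full, a second resets them, and a third cancels the reset. The concavity of $\mathcal E$ imposes the additional requirement of positive semi-definiteness, which we meet through large self-interactions.

Fix integers $b,K\ge1$, and let $w_j:=(16b)^{2j}$. For $k\in[K]$, *level* $k$ consists of the indices $a,a+1,a+2$, where $a=3k-2$. Define a symmetric matrix $W\in\mathbb Z^{3K\times3K}$ by $W_{jl}:=w_{\min(j,l)}$ when $j,l$ belong to the same level, and by

$$W_{j,a}:=1,\qquad W_{j,a+1}:=-5bw_j,\qquad W_{j,a+2}:=5bw_j-1\qquad(j<a).$$

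Let $p_j$ be the sum of the $W_{jl}$ over the indices $l$ in the level of $j$, and set

$$\beta_a:=b(a-1)-\tfrac12,\qquad\beta_{a+1}:=\tfrac12,\qquad\beta_{a+2}:=2w_a+\tfrac12 .$$

With thresholds $\theta_{j,h}:=\beta_j+(h-1)p_j$, we iterate on $\{0,\dots,b\}^{3K}$ the map

$$\Phi(z)_j:=\#\{h\in[b]:(Wz)_j>\theta_{j,h}\}.$$

**Lemma 4.1.** *The matrix $W$ is positive definite. The state $b\mathbf 1$ is fixed by $\Phi$, and the orbit of $0$ first reaches it at time $T_K:=3\big((b+1)^K-1\big)$.*

The verification is in Section A.3. We next remove the thresholds by adding one dimension.

**Lemma 4.2.** *Let $m:=3bK$. There exist $u_0,\dots,u_m\in\mathbb R^{3K+1}$ and distinct sign vectors $\xi^0,\dots,\xi^{T_K}\in\{\pm1\}^{m+1}$ with the following property. Writing $U(\xi):=\sum_k\xi_ku_k$ and $\xi^{T_K+1}:=\xi^{T_K}$,*

$$\forall t\le T_K,\ \forall k,\qquad\xi_k^{t+1}\langle u_k,U(\xi^t)\rangle>0.\tag{4.1}$$

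*Proof.* Choose $v_1,\dots,v_{3K}\in\mathbb R^{3K}$ with Gram matrix $W$. Index $u_1,\dots,u_m$ by $(j,h)\in[3K]\times[b]$. For $H>0$, set

$$u_{j,h}:=(v_j,-\theta_{j,h}/H),\qquad u_0:=\Big(b\sum_jv_j,\ 2H\Big).$$

Encode a state $z$ by $\xi_0=1$, with $\xi_{j,h}=1$ if $h\le z_j$ and $\xi_{j,h}=-1$ otherwise. As $H\to\infty$, we have $U(\xi)=\big(2\sum_jz_jv_j,\ 2H+O(H^{-1})\big)$. Therefore

$$\langle u_{j,h},U(\xi)\rangle=2\big((Wz)_j-\theta_{j,h}\big)+O(H^{-2}),\qquad\langle u_0,U(\xi)\rangle=4H^2+O(1).$$

The number $2((Wz)_j-\theta_{j,h})$ is an odd integer, and the thresholds increase with $h$. For large $H$, these inner products are thus non-zero, and their signs encode $\Phi(z)$. It suffices to encode the orbit of $0$ and apply Lemma 4.1. ∎

### 4.2. From the counter to point clouds

**Theorem 4.1** (Exponential lower bound). *Let $b,K\ge1$, $n:=6bK+2$ and $L=0$. There is a non-empty open set of clouds*

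$$(X,Y)\in\mathbb R^{n\times(3K+2)}\times\mathbb R^{n\times2}$$

*on which Algorithm 1, started from the uniform coupling, makes exactly $3(b+1)^K-2$ updates. Every assignment problem in these runs has a unique solution.*

Taking $b=1$ gives at least $2^{(n-2)/6}$ updates. In dimension $d=3K+2$, there are at least $(n/(2d))^{(d-2)/3}$.

*Proof.* Take the vectors of Lemma 4.2. Let $\alpha_k:=k$ for $k\in[m]$, and $\alpha_0:=-m(m+1)/2$. These numbers sum to zero and have distinct, non-zero absolute values. For $0\le k\le m$, define

$$x_{k,\pm}:=(\alpha_k\pm\zeta,\ \pm\eta u_k),\qquad y_{k,\pm}:=(\alpha_k\pm\xi^0_k\zeta,\ \pm\eta).$$

Both clouds are centred. To a sign vector $\xi$ we associate the permutation $\pi_\xi:(k,\pm)\mapsto(k,\pm\xi_k)$, and we call such permutations *paired*.

— *Step 1: The optimal permutations are paired.*

Let $A=0$, or let $A=M(\pi_\xi)$ for some $\xi$. At $\eta=\zeta=0$, we have $A=\lambda e_1e_1^T$ with $\lambda\ge0$. Up to terms depending only on the row or only on the column, the cost of matching $(k,\pm)$ with either $(l,+)$ or $(l,-)$ is

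$$2n(\alpha_k^2-\alpha_l^2)^2+8\lambda(\alpha_k-\alpha_l)^2.$$

This is non-negative and vanishes exactly when $k=l$. By continuity, for all small $\eta,\zeta$ and each of these finitely many choices of $A$, every minimiser of $\ell_A$ is paired.

— *Step 2: Following the counter.*

Fix a small $\eta>0$ and take $\zeta=0$. The two columns of $M(\pi_\xi)$ are

$$\Big(2\sum_k\alpha_k^2,\ 0\Big)\quad\text{and}\quad\big(0,\ 2\eta^2U(\xi)\big).\tag{4.2}$$

The value $\ell_0(\pi_{\xi'})$ does not depend on $\xi'$. Hence

$$\ell_{M(\pi_\xi)}(\pi_{\xi'})=\text{const}-64\eta^4\sum_k\xi'_k\langle u_k,U(\xi)\rangle .$$

By (4.1) and Step 1, $\pi_{\xi^{t+1}}$ is the unique minimiser of $\ell_{M(\pi_{\xi^t})}$ for every $t\le T_K$. This remains true for small $\zeta>0$.

— *Step 3: The first iteration.*

The uniform coupling has $M_0=0$, and expanding the squared norms gives

$$\ell_0(\pi_\xi)=\text{const}-32n\zeta^2\sum_k\alpha_k^2\,\xi_k\xi^0_k .$$

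For small $\zeta>0$, the unique minimiser is therefore $\pi_{\xi^0}$. The algorithm visits $\pi_{\xi^0},\dots,\pi_{\xi^{T_K}}$ and stops, after $T_K+1$ updates. The run is determined by finitely many strict polynomial inequalities, so it is unchanged on a neighbourhood of $(X,Y)$. ∎

**Remark 4.1.** The entries of $W$ and the thresholds are $2^{O(n)}$ in absolute value. We can thus take $H$, $\eta^{-1}$ and $\zeta^{-1}$ of size $2^{O(n)}$, and all the strict inequalities then have margin $2^{-O(n)}$. Rounding the coordinates to $O(n)$ bits preserves the run.

### 4.3. Consequences for related schemes

Wasserstein Procrustes [11] minimises $\sum_{i,j}\pi_{ij}\|x_i-Qy_j\|^2$ over matchings $\pi$ and orthogonal matrices $Q$. The free-support barycentre iteration [7], with fixed uniform weights and full steps, matches the current support to each input measure. It then moves every support point to the average of its partners.

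**Corollary 4.1.** *From suitable initialisations, each of the following schemes makes at least $3\big((b+1)^K-1\big)$ updates:*

*i) alternating minimisation for Wasserstein Procrustes, on clouds of $6bK+2$ points in $\mathbb R^{3K+2}$;*

*ii) the two-point barycentre iteration, on $3bK+1$ uniform two-point measures in $\mathbb R^{3K+1}$.*

*Proof.* For i), use the clouds above with $\zeta=0$, pad $Y$ with zeros, and start from $\pi_{\xi^0}$. By (4.2), every optimal $Q$ for $\pi_{\xi^t}$ satisfies

$$Qe_1=e_1,\qquad Qe_2=\big(0,\ U(\xi^t)/\|U(\xi^t)\|\big).$$

For small $\eta$, the next matching is paired because the $\alpha_k$ are distinct. Its signs maximise $\sum_k\xi'_k\langle u_k,U(\xi^t)\rangle$, so it equals $\pi_{\xi^{t+1}}$.

For ii), take the measures $\frac12(\delta_{u_k}+\delta_{-u_k})$. By (4.1), the iteration maps the support $\pm U(\xi^t)/(m+1)$ to $\pm U(\xi^{t+1})/(m+1)$. For $t<T_K$, (4.1) also gives $\langle U(\xi^{t+1}),U(\xi^t)\rangle>\|U(\xi^t)\|^2$, so these supports are distinct. ∎

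## 5. Conclusion and Outlook

We have studied the exact termination of Conditional Gradient for the quadratic GW energy between uniform clouds of equal size. Section 3 showed that, on perturbed clouds, the number of iterations is polynomial in expectation and in every fixed moment, uniformly over initialisations. Section 4 showed that it is exponential in the worst case, even from the default initialisation and with one planar cloud.

The degree in Theorem 3.1 is very large, so the theorem does not predict practical iteration counts. Reducing it is a natural next step. Our proof also uses that every point has exactly one partner, and clouds of unequal sizes or with general weights would require a further argument. Finally, our exponential examples need a growing dimension, and we have not proved smoothed upper bounds for the two schemes of Corollary 4.1.

## Appendix A

### A.1. Proof of Lemma 3.2

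For i), condition on all coordinates of $\xi_1$ except the first, denoted $t$. After completing the square, the event says that $(t-t_0)^2$ belongs to an interval of length $2\gamma/|a|$, for some $t_0$. The corresponding set of $t$ has measure at most $2\sqrt{2\gamma/|a|}$, and the density of $t$ is at most $(\sigma\sqrt{2\pi})^{-1}$.

For ii), the $d$ coordinates are independent. In each of them, the $n-1$ centred variables have covariance $\sigma^2(I_{n-1}-\frac1n\mathbf 1\mathbf 1^T)$. This matrix is at most $\sigma^2I_{n-1}$ and has determinant $\sigma^{2(n-1)}/n$. The density ratio is therefore at most $\sqrt n$ per coordinate. ∎

### A.2. Proof of Proposition 3.4

Let $C_X:=(\|x_i-x_k\|^\kappa)_{i,k}$, and let $\delta_X$ be the smallest pairwise distance in $X$. We use the identity

$$r^\kappa=\frac{\kappa/2}{\Gamma(1-\kappa/2)}\int_0^\infty\big(1-e^{-tr^2}\big)\,t^{-1-\kappa/2}\,\mathrm dt.$$

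The matrix $(e^{-t\|x_i-x_k\|^2})_{i,k}$ is positive semi-definite for all $t>0$. By diagonal dominance, it is at least $I/2$ when $t\ge\log(2n)/\delta_X^2$. Hence, for $v\perp\mathbf 1$,

$$-v^TC_Xv\ge\lambda_X\|v\|^2,\qquad\lambda_X:=\frac{\delta_X^\kappa}{2\Gamma(1-\kappa/2)\,(\log2n)^{\kappa/2}}.$$

Define $C_Y$ and $\lambda_Y$ likewise. On $\mathbb B_n$, the energy is a constant minus $2\operatorname{tr}(\pi^TC_X\pi C_Y)$, so its range has length at most $2n^2(\operatorname{diam}X\cdot\operatorname{diam}Y)^\kappa$.

A difference $\Delta$ of two couplings has zero marginals, and thus

$$\operatorname{tr}(\Delta^TC_X\Delta C_Y)\ge\lambda_X\lambda_Y\|\Delta\|^2.$$

The energy is therefore concave, and the algorithm takes full steps. Distinct permutations have $\|\Delta\|^2\ge4$, so every update after the first lowers the energy by at least $8\lambda_X\lambda_Y$. Dividing the length of the range by this amount gives the result. ∎

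### A.3. Proof of Lemma 4.1

— *Step 1: Positive definiteness.*

For $j<l$ we have $|W_{jl}|\le5bw_j$, hence $|W_{jl}|/\sqrt{w_jw_l}\le5b(16b)^{-(l-j)}$. The matrix $(W_{jl}/\sqrt{w_jw_l})$ has unit diagonal, and its absolute off-diagonal row sums are at most $10b/(16b-1)<1$. It is positive definite, and so is $W$.

— *Step 2: Influence of the lower levels.*

For an index $l$ in the level starting at $a$, let $\varphi_l:=\sum_{j<a}W_{lj}z_j$. Then

$$|\varphi_l|\le5b^2\sum_{j<a}w_j\le w_a/2,\qquad\varphi_a\ge0,\quad\varphi_{a+1}\le0,\quad\varphi_{a+2}\ge0.$$

Call the lower levels *full* if $z_j=b$ for all $j<a$. This is equivalent to $\varphi_a>\beta_a$. We also have $-\frac12\le\beta_a<w_a/2$, and

$$p_a=3w_a,\qquad p_{a+1}=w_a+2w_{a+1},\qquad p_{a+2}=w_a+w_{a+1}+w_{a+2}.$$

— *Step 3: Transitions of the top level.*

Let $a=3K-2$, $0\le h\le b$, and $\psi_l:=(Wz)_l-hp_l$ for $l\in\{a,a+1,a+2\}$. By definition of the thresholds,

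$$\Phi(z)_l=\begin{cases}h&\text{if }\beta_l-p_l<\psi_l<\beta_l,\\ \min(h+1,b)&\text{if }\beta_l<\psi_l<\beta_l+p_l.\end{cases}$$

Step 2 and $w_{a+1}\ge256w_a$ give the following transitions, where $h<b$ in the last two rows.

| Top state | $\psi-\varphi$ | Next top state | Contribution to $(Wz)_j$, $j<a$ |
|---|---|---|---|
| $(h,h,h)$ | $(0,0,0)$ | $(h+1,h,h)$ if $h<b$ and the lower levels are full; otherwise unchanged | $0$ |
| $(h+1,h,h)$ | $(w_a,w_a,w_a)$ | $(h+1,h+1,h)$ | $1$ |
| $(h+1,h+1,h)$ | $(2w_a,\ w_a+w_{a+1},\ w_a+w_{a+1})$ | $(h+1,h+1,h+1)$ | $1-5bw_j$ |

— *Step 4: Induction on $K$.*

The empty system has $T_0=0$. Assume the result for $K-1$ levels, and start with the lower levels at $0$ and the top level at $(h,h,h)$. By the first row of the table, the lower levels evolve as the system with $K-1$ levels. They first become full after $T_{K-1}$ steps, during which the top level does not change. If $h=b$, we have reached $b\mathbf 1$, which is fixed.

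If $h<b$, the next two steps bring the top level to $(h+1,h+1,h)$. The lower levels remain full, since they are at their fixed point and receive the non-negative contributions $0$ and $1$.

At the third step, consider $j<a$. Every level strictly between that of $j$ and the top is at $(b,b,b)$, and contributes $0$ to $(Wz)_j$. Since $p_j\le3w_j$,

$$(Wz)_j\le3bw_j+w_j/2+1-5bw_j\le-1<\theta_{j,1}.$$

All lower coordinates are therefore reset to $0$, while the top level reaches $(h+1,h+1,h+1)$.

It follows that the orbit of $0$ first reaches $b\mathbf 1$ at time

$$T_K=b(T_{K-1}+3)+T_{K-1}.$$

Thus $T_K+3=(b+1)(T_{K-1}+3)=3(b+1)^K$. ∎
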